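# Lossless abstraction of imperfect information games: a corrected theorem with a short proof

Claude

*Autonomous unpublished manuscript*

Gilpin and Sandholm state that merging two isomorphic signals in a game with ordered signals is lossless: every Nash equilibrium of the smaller game is an equilibrium of the larger one. We show that this is false under their printed definition of isomorphism, already for two-player zero-sum games. We then prove it under an amended definition. The isomorphism must exist for each player whose signals are merged, preserve that player's payoffs and later information, and be undetectable by the other players in the abstracted game. The amended theorem keeps the original range: any number of players and rounds, general-sum payoffs, any initial filter, and every equilibrium. Its proof is one exchange step, in which a deviating player treats both signals as she would treat the more profitable one. The same step shows that abstraction by a group of symmetries of the deck is lossless.

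Categories and Subject Descriptors: I.2 [**Artificial Intelligence**]; J.4 [**Social and Behavioral Sciences**]: Economics

General Terms: Economics, Theory

Additional Key Words and Phrases: Abstraction, computer poker, imperfect information, Nash equilibrium

## 1. INTRODUCTION

A large game of imperfect information is often solved by hiding some distinctions from the players, solving the resulting smaller game, and using its strategies in the original. This is safe when no player could profit from the hidden distinctions.

Gilpin and Sandholm [2007], cited below as GS, proposed a test for this. They arrange the chance moves in a *signal tree* and merge sibling signals whose subtrees have the same probabilities and payoffs up to reordering. Their main result, GS Theorem 3.4, says that every equilibrium after such a merge is also an equilibrium before it. Their argument builds a belief system for the larger game and checks, case by case, that it is normalized, obeys Bayes' rule, and makes the strategies sequentially rational.

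Our aim is a simpler proof. However, **GS Theorem 3.4 is false as printed**, so no proof of the literal statement exists. A one-round game with three cards refutes it. A five-card poker game refutes it even when the test is passed for both players, and also refutes the correctness claim for their algorithm *GameShrink* (GS Theorem 4.1). We therefore prove the theorem with a stronger hypothesis on the isomorphism. The main addition is a property that the GS argument uses but the GS definition does not provide.

### 1.1 Our approach

We call an isomorphism between two signals of a player *faithful* if it preserves conditional probabilities and her payoffs, respects what she learns later, and changes nothing that the others see in the abstracted game. Our main result is the following.

**Theorem 3.3 (informal).** *Suppose a filter $F'$ arises from a filter $F$ by merging two sibling signals, and the merge has a faithful isomorphism for each player it affects. Then every Nash equilibrium of the game filtered by $F'$ is a Nash equilibrium of the game filtered by $F$.*

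Consider a deviation that distinguishes the two signals. It earns at least as much, conditionally, on one of them as on the other. Let the player behave on both signals as she does on that one. She loses nothing, and her deviation is now available in the abstracted game, where it cannot be profitable.

The formal proof (Section 3) needs no beliefs, no induction over the game tree, and no outside theorem. The counterexamples are in Section 3.1, and Section 4 treats sequences of merges.

## 2. GAMES WITH ORDERED SIGNALS

A game $\Gamma$ in the GS model has $n$ players and $r$ rounds. Each round opens with public and private signals, drawn without replacement from a finite deck $\Theta$. The players then move on a finite tree. All moves are observed. The moves made so far determine who acts, which moves are legal, and whether the game continues.

We may draw the signals for all rounds in advance. The result is a *deal* $d$ in a finite set $\mathcal D$, with probability $P(d)>0$. A *play* $z$ is a complete sequence of moves, and $u_i(z,d)$ is the payoff to player $i$.

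GS also require a ranking of hands such that, for each play, a player's payoff is independent of the signals or nondecreasing in her own hand. Our counterexamples meet this requirement. Our positive results do not need it.

### 2.1 Information filters

A *filter* $F$ gives each player $i$ a partition $F_i^j$ of $\mathcal D$ for each round $j$. Its parts are called *classes*. The class of a deal depends only on the signals that $i$ has received through round $j$, and $F_i^{j+1}$ refines $F_i^j$. In the filtered game $\Gamma_F$, a player observes the moves and her current class. The *identity filter* hides none of her signals. GS apply one shared rule to the signals of all players, which is a special case.

The classes of player $i$ form a tree $T_i(F)$, with root $\mathcal D$ and the round-$j$ classes at depth $j$. Its leaves are her *final classes*.

A *cell* is a nonempty intersection of $n$ final classes, one for each player. The cells are the leaves of the GS filtered signal tree. For a cell $\ell$, let $u_i(z,\ell)$ be the conditional mean of $u_i(z,d)$ given $d\in\ell$.

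### 2.2 Strategies and Nash equilibrium

A behavior strategy $\sigma_i$ gives a distribution $\sigma_i(\cdot\mid h,s)$ over moves for each move history $h$ at which $i$ acts and each of her classes $s$ in that round. Let $\sigma_i[z,d]$ be the product of the probabilities that it assigns to her moves along $z$ when the deal is $d$. This depends only on her final class, so we also write $\sigma_i[z,s]$ for a final class $s$ and $\sigma_i[z,\ell]$ for a cell $\ell$. Expected payoffs are

$$
u_i(\sigma)=\sum_{d}\sum_{z}P(d)\,u_i(z,d)\prod_{k=1}^{n}\sigma_k[z,d]. \tag{1}
$$

GS average the payoffs over deals with the same filtered signals. This leaves (1) unchanged, because the product is constant on each set being averaged. A profile $\sigma$ is a *Nash equilibrium* if $u_i(\tau,\sigma_{-i})\le u_i(\sigma)$ for every player $i$ and every strategy $\tau$ of hers.

Suppose $F'$ is coarser than $F$. The strategies of $\Gamma_{F'}$ are then the strategies of $\Gamma_F$ that act identically on classes united by $F'$. This identification is the strategy conversion in GS Theorem 3.4, and by (1) it preserves payoffs. We use it throughout.

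## 3. EQUILIBRIUM-PRESERVING ABSTRACTIONS

GS Definition 3.2 calls two sibling nodes of the signal tree isomorphic if their children can be matched recursively, with equal edge probabilities and equal payoffs at the leaves. Such a matching gives a bijection between the cells below the two nodes. GS Definition 3.3 then unites the two signals in the shared filter. We amend these definitions as follows.

*Definition 3.1.* Let $F'$ be a filter coarser than $F$, and let $\vartheta,\vartheta'$ be distinct siblings at depth $j$ of $T_i(F)$. A *faithful isomorphism* for player $i$, relative to $F'$, is a bijection $f$ from the cells of $F$ in $\vartheta$ to those in $\vartheta'$ such that, for all cells $\ell,\tilde\ell\subseteq\vartheta$:

- **(a)** $P(f\ell)/P(\vartheta')=P(\ell)/P(\vartheta)$, and $u_i(z,f\ell)=u_i(z,\ell)$ for every play $z$.
- **(b)** In each round from $j$ on, $\ell$ and $\tilde\ell$ lie in the same $F$-class of player $i$ if and only if $f\ell$ and $f\tilde\ell$ do.
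- **(c)** For every other player, $\ell$ and $f\ell$ lie in the same final $F'$-class.

Condition (a) is the GS condition, restricted to player $i$'s payoff and extended to plays that end before the last round. The extension is automatic when those plays have signal-independent payoffs, as folds do. Conditions (b) and (c) are additions.

By (b), $f$ induces an isomorphism $\varphi$ from the subtree of $T_i(F)$ at $\vartheta$ to the subtree at $\vartheta'$. It sends a class $s$ to the union of the cells $f\ell$ with $\ell\subseteq s$.

*Definition 3.2.* A filter $F'$ coarser than $F$ arises from $F$ by a *faithful transformation* if the following holds for each player $i$ whose classes change. There are siblings $\vartheta,\vartheta'$ in $T_i(F)$ and a faithful isomorphism between them, relative to $F'$, such that each new class of $i$ is $s\cup\varphi(s)$ for some node $s$ of the subtree at $\vartheta$.

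Uniting only $\vartheta$ and $\vartheta'$, for every player, is the operation of GS Definition 3.3. We also allow matched classes in later rounds to be united.

**Theorem 3.3.** *Let $\Gamma$ be a game with ordered signals, let $F$ be any filter, and let $F'$ arise from $F$ by a faithful transformation. Then every Nash equilibrium of $\Gamma_{F'}$ is a Nash equilibrium of $\Gamma_F$.*

Fix a player $i$ and strategies $\sigma_{-i}$ for the others. For a set $s$ of deals, put

$$
w(z,s)=\sum_{d\in s}P(d)\,u_i(z,d)\prod_{k\ne i}\sigma_k[z,d].
$$

Grouping the deals in (1) by player $i$'s final class gives

$$
u_i(\tau,\sigma_{-i})=\sum_{s\text{ final}}\ \sum_z \tau[z,s]\,w(z,s). \tag{2}
$$

**Lemma 3.4.** *Let $\vartheta,\vartheta'$ be distinct siblings in $T_i(F)$, and let $\varphi$ be an isomorphism between their subtrees such that*

$$
\frac{w(z,\varphi(s))}{P(\vartheta')}=\frac{w(z,s)}{P(\vartheta)}
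\qquad\text{for all plays } z \text{ and final classes } s\subseteq\vartheta. \tag{3}
$$

*Then for every strategy $\tau$ of player $i$ in $\Gamma_F$ there is a strategy $\hat\tau$ that earns at least as much against $\sigma_{-i}$ and acts identically on $s$ and $\varphi(s)$ for every node $s$ of the subtree at $\vartheta$.*

*Proof.* For $t\in\{\vartheta,\vartheta'\}$, let

$$
V(t)=\frac1{P(t)}\sum_{\text{final } s\subseteq t}\ \sum_z\tau[z,s]\,w(z,s).
$$

The lemma is symmetric in $\vartheta$ and $\vartheta'$, so assume $V(\vartheta)\ge V(\vartheta')$. Set $\hat\tau(\cdot\mid h,\varphi(s))=\tau(\cdot\mid h,s)$ for every node $s$ of the subtree at $\vartheta$, and let $\hat\tau=\tau$ elsewhere.

Since $\vartheta$ and $\vartheta'$ have the same ancestors, $\hat\tau[z,\varphi(s)]=\tau[z,s]$ for every final $s\subseteq\vartheta$. The terms of (2) outside $\vartheta'$ do not change. Hence, by (3),

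$$
u_i(\hat\tau,\sigma_{-i})-u_i(\tau,\sigma_{-i})=P(\vartheta')\bigl(V(\vartheta)-V(\vartheta')\bigr)\ge0. \qquad\square
$$

*Proof of Theorem 3.3.* Let $\sigma$ be an equilibrium of $\Gamma_{F'}$, and let $\tau$ be a strategy of player $i$ in $\Gamma_F$. If her classes do not change, then $\tau$ is a strategy of $\Gamma_{F'}$ and is not profitable. Otherwise take $f$ and $\varphi$ from Definition 3.2. For a final class $s$,

$$
w(z,s)=\sum_{\ell\subseteq s}P(\ell)\,u_i(z,\ell)\prod_{k\ne i}\sigma_k[z,\ell].
$$

For $s\subseteq\vartheta$, the map $f$ carries the cells of $s$ onto those of $\varphi(s)$. By (a), it multiplies $P(\ell)$ by $P(\vartheta')/P(\vartheta)$ and preserves the payoff. By (c), it preserves the product. Thus (3) holds.

The strategy $\hat\tau$ of Lemma 3.4 acts identically on all classes united by $F'$, so it is a strategy of $\Gamma_{F'}$. Therefore

$$
u_i(\tau,\sigma_{-i})\le u_i(\hat\tau,\sigma_{-i})\le u_i(\sigma). \qquad\square
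$$

As an illustration, take one-round high-card poker with a uniform deck. Exchanging two cards of equal rank is a faithful isomorphism for merging them. An opponent's card can change only from one of these two cards to the other, and $F'$ hides that change. This covers the game with two Jacks and two Kings in GS Figure 2.

### 3.1 Failure under the original definition

Both examples below are two-player zero-sum games with a uniform deck, starting from the identity filter. In each, the merged nodes are two values of player 1's card, at the first level of the signal tree.

**Proposition 3.5.** *With the GS definitions, there is a one-round game with three cards in which one transformation produces a game whose unique equilibrium is not an equilibrium of the original game.*

*Proof.* Each player receives one private card from $\{1,2,3\}$. Only player 2 moves. She may pass, for payoff $0$, or enter. Entering pays her $1$, except that it pays her $-2$ when player 1 holds $3$ and she holds $1$. Each player's payoff is nondecreasing in that player's own card, so the game is ordered.

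The nodes at which player 1 holds $1$ and $2$ each have two equally likely leaves, and all four leaves have the same payoffs. The nodes are therefore isomorphic. The transformation unites cards $1$ and $2$ in the shared filter, and hence for both players.

In the abstracted game, entering earns $(1-2+1+1)/4>0$ with $\{1,2\}$ and earns $1$ with $3$. So the unique equilibrium always enters. In the original game, entering with card $1$ earns $(1-2)/2<0$, and passing is better. $\square$

Here the isomorphism is faithful for player 1, but player 2 has none. One might hope that testing every player is a sufficient repair. The next example shows that it is not, and that (c) cannot be dropped from Theorem 3.3. As in GS Algorithm 1 and footnote 9, the common-parent requirement applies only to the two nodes being merged.

**Proposition 3.6.** *There is a two-round poker game with five cards, two of which are isomorphic in the GS sense and satisfy (a) and (b) for both players, such that the unique equilibrium after merging them is not an equilibrium of the original game. Applying the GS transformation exhaustively gives the same failure.*

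*Proof.* The deck is $\{A,B,C,D,E\}$. Each player receives one private card. Player 2 either folds, losing $2$, or bets. After a bet, player 1 either folds, losing $3$, or calls. After a call, round 2 reveals one public card and has no decisions. A hand consists of a private card and the public card. The better hand wins $15$ from the other, and a tie pays $0$. The ranking is

$$
CE\succ DE\succ AB\succ AC\sim BD\succ AE\sim BE\sim CD\succ AD\sim BC .
$$

*The isomorphism.* The permutation $g=(A\,B)(C\,D)$ preserves the rank of every hand, except that it exchanges the top two. Neither of those contains $A$ or $B$. So $g$ preserves the result of every showdown in which some player's private card is $A$ or $B$. Applying $g$ to all cards therefore gives a GS isomorphism between holding $A$ and holding $B$. It satisfies (a) and (b) for either player.

*The showdown values.* The table gives the row card's wins minus its losses against the column card, over the three possible public cards. A showdown is worth $5$ times the entry in expectation.

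| | $A$ | $B$ | $C$ | $D$ | $E$ | Sum |
|---|---|---|---|---|---|---|
| $A$ | · | 0 | −1 | 1 | −1 | −1 |
| $B$ | 0 | · | 1 | −1 | −1 | −1 |
| $C$ | 1 | −1 | · | 1 | −1 | 0 |
| $D$ | −1 | 1 | −1 | · | −1 | −2 |
| $E$ | 1 | 1 | 1 | 1 | · | 4 |

*The abstract equilibrium.* Merge $A$ and $B$. Let player 2 bet with every card except $D$, and let player 1 always call. The conditional payoffs against these strategies are:

| | $\{A,B\}$ | $C$ | $D$ | $E$ | Folding instead |
|---|---|---|---|---|---|
| Player 2 bets | −5/4 | 0 | −5/2 | 5 | −2 |
| Player 1 calls | −5/3 | −5/3 | −5/2 | 5 | −3 |

Each strategy is thus the unique best response to the other. In a zero-sum game, every equilibrium strategy of one player is a best response to every equilibrium strategy of the other. Hence this equilibrium is unique.

*The deviation.* In the original game, player 1 holding $A$ faces a bet from $B$, $C$ or $E$, with equal probabilities. Calling earns $5(0-1-1)/3=-10/3$, so folding for $-3$ is strictly better.

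Finally, isomorphic cards have equal mean showdown payoffs, and so equal row sums. Thus $A$ and $B$ are the only cards merged in round 1. Merges in round 2 affect no decision, so exhaustive application leads to the same equilibrium. $\square$

This example locates the gap in the GS argument. Case 1 of GS Claim 3.5 treats each matched pair of nodes as one node of the abstracted game. That presupposes (c). Here the private cards $(A,C)$ are matched with $(B,D)$, and player 2 can still distinguish $C$ from $D$.

## 4. SEQUENCES OF MERGES

Theorem 3.3 can be applied repeatedly. With several rounds, however, (c) may fail for one merge and hold only after others have been made. Exchanging two suits, for example, also changes the cards that an opponent sees. Lemma 3.4 handles this directly, because we may fix the opponents' strategies in the final abstraction from the start.

A *merge* for player $i$ passes from a filter to a coarser filter that differs only in her classes. Each new class must have the form $s\cup\varphi(s)$, for one isomorphism $\varphi$ between the subtrees at two siblings in her current tree.

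**Theorem 4.1.** *Let $F'$ arise from $F$ by a finite sequence of merges, and let $\sigma$ be a Nash equilibrium of $\Gamma_{F'}$. Suppose that for each player $i$, each of her merges satisfies (3) with $w$ computed from $\sigma_{-i}$. Then $\sigma$ is a Nash equilibrium of $\Gamma_F$.*

*Proof.* Take a strategy of player $i$ in $\Gamma_F$ and apply Lemma 3.4 to her merges in order. Her payoff against $\sigma_{-i}$ never decreases. The last strategy belongs to $\Gamma_{F'}$, so it earns at most $u_i(\sigma)$. $\square$

In particular, this recovers the familiar reduction of poker by suit symmetry.

**Corollary 4.2.** *Let $H$ be a group of permutations of $\Theta$ with $P(gd)=P(d)$ and $u_i(z,gd)=u_i(z,d)$ for all $g\in H$ and all $i,z,d$. Let $F'$ show each player only the $H$-orbit of the sequence of signals she has received. Then every Nash equilibrium of $\Gamma_{F'}$ is a Nash equilibrium of $\Gamma$.*

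*Proof.* Let $F$ be the identity filter, and fix an equilibrium $\sigma$ of $\Gamma_{F'}$ and a player $i$. Every $F'$-class is an $H$-invariant set of deals. Hence $w(z,gs)=w(z,s)$ for every set $s$ of deals and every $g\in H$.

We merge her classes for $j=r,r-1,\dots,1$, maintaining the following property. Before stage $j$, her classes through round $j$ are those of $F$, and the classes below a round-$j$ class $\vartheta$ are the nonempty sets $O\cap\vartheta$, where $O$ ranges over her later $F'$-classes. For $j=r$ this holds trivially.

If $\vartheta$ and $g\vartheta$ are distinct siblings, then $O\cap\vartheta\mapsto O\cap g\vartheta$ is an isomorphism of their subtrees. For each final $F'$-class $O$, the ratio $w(z,O\cap\vartheta)/P(\vartheta)$ is the same for all $\vartheta$ in one orbit. It is therefore also the same for unions of such classes.

So the siblings in each orbit can be united one at a time, together with their matched descendants, and every merge satisfies (3). This establishes the property for stage $j-1$. After stage 1 her classes are those of $F'$. Do this for every player and apply Theorem 4.1. $\square$

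## 5. RELATED RESEARCH

The model, the filters, and the idea of merging isomorphic signals are due to Gilpin and Sandholm [2007]. We know of no earlier counterexample to their theorem.

The conditions in Definition 3.1 should be credited to Lanctot et al. [2012, Definition 2]. Their *well-formed games* require a bijection of terminal histories with proportional payoffs and chance probabilities. It must also preserve the opponents' information and the player's own later information. Our conditions are the counterpart for filters. They show that merged information sets have proportional counterfactual regrets, and then apply the regret decomposition of Zinkevich et al. [2008].

Kroer and Sandholm [2014; 2016; 2018] bound the loss from inexact abstractions. Their 2016 paper is the closest to Theorem 3.3. It transfers a regret bound to each refined information set and then uses induction over the levels of the tree.

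These works treat imperfect recall or approximation, which we do not, and Theorem 3.3 is close to their error-free case. What we add is the pair of counterexamples and a proof for filters that replaces local regrets and induction by one comparison of conditional payoffs.

Related criteria for discarding information appear in cooperative planning [Oliehoek et al. 2009] and in dynamic games [Tang et al. 2024]. Formula (2) is the linearity behind the sequence form [von Stengel 1996]. Replacing the worse of two interchangeable parts by a copy of the better is an old device, familiar from the symmetrization of Zykov [1949]. Schwarz et al. [2026] use an exchange argument to equalize play across information sets in games with stochastic action sets. The reduction in Corollary 4.2 is standard in computer poker; see Waugh [2013].

## 6. CONCLUSIONS AND DISCUSSION

Equal probabilities and payoffs in the signal tree do not suffice for lossless abstraction, because the matching may exchange situations that an opponent can distinguish. When each affected player has a faithful isomorphism, the conclusion of the GS theorem holds and follows from one exchange step. The same proof carries an $\epsilon$-equilibrium of the abstracted game to an $\epsilon$-equilibrium of the original, with the same $\epsilon$.

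We do not claim that faithfulness is necessary for a particular merge to be lossless. Nor do our examples decide whether the abstraction that GS computed for Rhode Island Hold'em is lossless. That would need a separate check, such as verifying (3) for its merges or computing best responses in the unabstracted game.
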